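# The Extension Complexity of k-colored Subgraph Polytopes with Orbitopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Packing orbitopes remove the color symmetry from the assignment formulation of the maximum $k$-colorable subgraph problem. Januschowski and Pfetsch found that the facets of the resulting polytope depend on both the graph and its labeling. We determine how large a complete description of this polytope must be, up to a polynomial in the exponent, for every labeled graph and in the worst case over $k$. We define a combinatorial parameter $\mu$ of a labeled graph on $n$ nodes and prove that the extension complexity lies between $2^{\mu^{\Omega(1)}}$ and $n^{\mu^{O(1)}}$. The lower bound also holds for semidefinite formulations. Hence, a class of labeled graphs has formulations of quasi-polynomial size for all $k$ if and only if $\mu$ is polylogarithmic on it.

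As consequences, the labeling can decide between polynomial size and size $2^{\Omega(n/\log n)}$, and the orbitope can cause or remove a blow-up of this order. For graphs excluding a fixed complete bipartite subgraph, treewidth determines whether a good labeling exists.

## 1. Introduction

Symmetry handling inequalities are added to an integer program in order to keep one solution from each orbit. They also change its integer hull, and with it the cutting planes that are needed to describe it. For programs that assign objects to interchangeable classes, the standard polyhedral tool is the packing orbitope of Kaibel and Pfetsch [12]. By itself, this polytope has a known linear description and a compact extended formulation [6]. Much less is known about its combination with the constraints of a problem.

Januschowski and Pfetsch [11] studied this combination for the maximum $k$-colorable subgraph problem. Their object is the polytope $\mathrm{OP}_k(G)$, the convex hull of the partial $k$-colorings of $G$ that lie in the orbitope. They gave conditions under which several classes of inequalities define facets, and these conditions involve both the graph and the labeling of its nodes. They suspected that the labeling strongly affects branch-and-cut algorithms, and suggested sorting the nodes by decreasing degree. This leaves open the underlying question: for which graphs and labelings does $\mathrm{OP}_k(G)$ have a complete description of manageable size?

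The goal of this paper is to answer this question for all labeled graphs, up to quasi-polynomial size. There are exactly two sources of complexity. The first is the treewidth of a graph that records where the rows of the adjacency matrix switch between 0 and 1. The second is a complete bipartite subgraph whose two sides compete for many colors that were introduced earlier. If $\mu(G)$ denotes the sum of the two corresponding parameters, then
$$\log \max_k \mathrm{xc}(\mathrm{OP}_k(G)) = (\mu(G)+\log n)^{\Theta(1)},$$
where $\mathrm{xc}$ denotes extension complexity (Theorem 2). No assumption on $G$ is needed.

Two restrictions should be kept in mind. First, the upper bound holds for every $k$, but the lower bound concerns the worst case over $k$. For $k=1$ one obtains the stable set polytope, which we do not classify. Second, our results are about the polytope, that is, about all linear objectives. They are not statements about the running time of a particular solver.

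The paper is organized as follows. Sections 1.1 and 1.2 discuss related work and the tools we use. Section 2 defines $\mu$ and states the main result. We prove the upper bound in Section 3 and the lower bound in Section 4. Section 5 draws consequences for the choice of the labeling.

### 1.1. Related Work

The compact formulation of Faenza and Kaibel [6] covers the graph without edges. It keeps track of the largest color used so far, and so do we. The same idea underlies the encoding of value precedence by Walsh [17], who also showed that complete pruning of value symmetries is NP-hard in general [18].

Closest in spirit is the work of Hojny, Pfetsch, and Verschae [10] on Schreier–Sims cuts for the stable set problem. They show that these cuts can make separation over the integer hull NP-hard, and that a careful choice of cuts avoids this on trivially perfect graphs. Campos et al. [3] study the representatives formulation of graph coloring, whose polytope also depends on an order of the nodes. We are not aware of an earlier classification for $\mathrm{OP}_k(G)$.

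Linear formulations along tree decompositions are standard, see Kolman and Koutecký [14]. They do not suffice here, since $\mathrm{OP}_k(G)$ can be simple for dense graphs and complicated for forests. Faenza, Muñoz, and Pokutta [7] construct instances for which such treewidth bounds are nearly optimal. Aboulker et al. [1] derive lower bounds for correlation polytopes from grid minors, and we follow this general route. In Section 4.3 we combine random sampling with a count of small cuts, an idea due to Karger [13].

### 1.2. Notation, Basic Definitions and Tools

A *labeled graph* is a simple graph $G=([n],E)$ with $n\ge2$. For node sets we write $A<B$ if each node of $A$ precedes each node of $B$. A set is *complete* (*anticomplete*) to another one if all (no) edges between them are present. The *labeling path* $\Lambda$ has the edges $\{i,i+1\}$, $i\in[n-1]$.

A *coloring* is a map $c:[n]\to\{0,\dots,k\}$ in which adjacent nodes do not share a positive value; the value 0 means uncolored. Let $m(v):=\max\{c(1),\dots,c(v)\}$ and $m(0):=0$. We call $c$ *sorted* if $c(v)\le m(v-1)+1$ for all $v$. If equality holds, then $v$ *opens* the color $c(v)$. In a sorted map, each color $j\le m(n)$ has a unique opener, which is the first node of color $j$. It lies in the interval $[a,b]$ if and only if $m(a-1)<j\le m(b)$.

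The incidence matrix $x$ of $c$ has $x_{vj}=1$ if and only if $c(v)=j\ge1$. The polytope $\mathrm P_k(G)$ is the convex hull of these matrices over all colorings, and $\mathrm{OP}_k(G)$ is the convex hull over all sorted colorings. We write $\mathrm{OP}(G):=\mathrm{OP}_n(G)$. Every $\mathrm{OP}_k(G)$ is isomorphic to a face of $\mathrm{OP}(G)$. So is $\mathrm{OP}(G')$ for every induced subgraph $G'$ with the inherited order. The stable set polytope of a graph $N$ is denoted by $\mathrm P(N)$.

The *extension complexity* $\mathrm{xc}(Q)$ of a polytope $Q$ is the least number of inequalities of a linear system that projects onto $Q$. Similarly, $\mathrm{xc}_{\mathrm{psd}}(Q)$ is the least $r$ such that $Q$ is an affine image of an affine section of the cone of positive semidefinite $r\times r$ matrices. We have $\sqrt{\dim Q}\le\mathrm{xc}_{\mathrm{psd}}(Q)\le \mathrm{xc}(Q)$. We write $Q\preceq Q'$ if $Q$ is an affine image of a face of $Q'$. Both measures are monotone under $\preceq$.

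A *separation* of a graph is a partition $(X,S,Y)$ of its nodes without edges between $X$ and $Y$. It is *balanced* for a node set $W$ if $X$ and $Y$ each contain at most $2|W|/3$ nodes of $W$. We use the following known facts, in which $\mathrm{tw}$ denotes treewidth.

- **(T1)** In a graph of treewidth $\omega$, every $W$ has a balanced separation with $|S|\le\omega+1$. Conversely, if every $W$ has one with $|S|\le s$, then $\omega\le4s$. A tree decomposition of width $O(\omega+1)$ can be found in time $2^{O(\omega)}n^{O(1)}$. See [5, Section 7.6].
- **(T2)** A graph of treewidth $\omega$ has a $g\times g$ grid minor with $g=\Omega(\omega^{1/10})$ [4]. Every planar graph on $r$ nodes is a minor of a grid of side length $O(r)$ [16].
- **(S1)** There is $\alpha>0$ such that for every large $r$, some planar graph $N$ with at most $r$ nodes has $\mathrm{xc}_{\mathrm{psd}}(\mathrm P(N))\ge2^{r^\alpha}$. This follows from the bound for the correlation polytope [15, Theorem 1.1], its embedding into a stable set polytope [8], and the planarization in [2, Theorem 9].
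- **(S2)** For every large $h$, some graph $N$ with at most $h$ edges has $\mathrm{xc}(\mathrm P(N))\ge2^{\Omega(h/\log h)}$ [9].

The graphs in (S1) and (S2) can be taken without isolated nodes.

## 2. Switches, Pools, and the Main Result

**Definition 1.** A *switch* of $G$ is a pair $(a,v)$ with $a+1<v$ such that exactly one of $a$ and $a+1$ is adjacent to $v$. The *switch graph* $H(G)$ consists of $\Lambda$ and an edge $av$ for every switch $(a,v)$. Let $\tau(G):=\mathrm{tw}(H(G))$.

We will use the switch graph through the following observation.

**Lemma 1.** *Let $I$ be an interval and $v>\max I$. If $v$ has no neighbor in $I$ in the graph $H(G)$, then $v$ is complete or anticomplete to $I$ in $G$.*

*Proof.* Otherwise there is a switch $(a,v)$ with $a,a+1\in I$. □

**Definition 2.** The *pool* of an edge $vw\in E$ is the set $\mathrm{pool}(vw)$ of nodes that precede both $v$ and $w$ and are adjacent to neither. A *pooled biclique* of size $s$ consists of node sets $U,A,B$ of size $s$ such that

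1. $U<A<B$ or $U<B<A$;
2. $B$ is complete to $A$ and anticomplete to $U$; and
3. there is a bijection $a\mapsto u_a$ from $A$ to $U$ such that $a$ is not adjacent to $u_a$.

Let $\beta(G)$ be the largest size of a pooled biclique, or 0 if there is none. Let $\mu(G):=\tau(G)+\beta(G)$.

**Theorem 2.** *There are constants $\varepsilon,C>0$ such that every labeled graph $G$ on $n$ nodes satisfies, with $\mu=\mu(G)$,*
$$2^{\varepsilon\mu^{\varepsilon}}\ \le\ \mathrm{xc}_{\mathrm{psd}}(\mathrm{OP}(G))\ \le\ \mathrm{xc}(\mathrm{OP}(G))\ \le\ n^{C\mu^{14}}.$$
*Moreover, for every $k\le n$, a linear function can be optimized over $\mathrm{OP}_k(G)$ with $n^{O(\mu^{14})}$ arithmetic operations.*

**Corollary 3.** *For a class of labeled graphs, the following are equivalent.*

1. *The polytopes $\mathrm{OP}_k(G)$ have linear extended formulations of size $2^{(\log n)^{O(1)}}$, uniformly in $k$.*
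2. *They have semidefinite extended formulations of such size.*
3. *$\mu(G)\le(\log n)^{O(1)}$ on the class.*

*If $\mu$ is bounded on the class, then there are linear formulations of polynomial size.*

## 3. Compact Extended Formulations

**Definition 3.** A *frame* of $G$ is a graph $F$ on $[n]$ that contains $H(G)$ and has the following property. For every $vw\in E$, either $vw$ is an edge of $F$, or $uv$ and $uw$ are edges of $F$ for all $u\in\mathrm{pool}(vw)$.

We first turn a frame into a formulation, and then construct a frame of small treewidth.

### 3.1. Formulations from Frames

**Proposition 4.** *If $G$ has a frame $F$ of treewidth $\omega$, then $\mathrm{xc}(\mathrm{OP}_k(G))\le n^{O(\omega)}2^{O(\omega^2)}$ for all $k\le n$.*

*Proof.* Take a tree decomposition of $F$ of width $\omega$, with tree $T$ and at most $n$ bags $V_t$. Let $T_v$ be the subtree of those $t$ with $v\in V_t$. The *pieces* of $t$ are the singletons of $V_t$ and the maximal intervals of $[n]\setminus V_t$. There are at most $2\omega+3$ of them. Since $F$ contains $\Lambda$, the following holds:

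$(*)$ If a piece $I$ of $t$ is disjoint from $V_t$, then all $T_y$ with $y\in I$ lie in one component of $T-t$.

**Claim 1.** *Let $vw\in E$ with $v<w$, and let $t\in T_w$ be closest to $T_v$. Then the piece $I$ of $t$ containing $v$ precedes $w$ and is complete to $w$.*

*Proof.* This is clear if $v\in V_t$. Otherwise, the component of $T-t$ containing $T_v$ is disjoint from $T_w$. By $(*)$, the node $w$ has no $F$-neighbor in $I$. Since $w\notin I$ and $v<w$, Lemma 1 applies. □

A *state* of $t$ consists of numbers $c(v),\ell(v)\in\{0,\dots,k\}$ for $v\in V_t$, and of a bit $f_t(u,I)$ for each $u\in V_t$ and each piece $I$ of $t$. Here $\ell(v)$ stands for $m(v-1)$, so $\max\{\ell(v),c(v)\}$ stands for $m(v)$.

Suppose that a piece $[a,b]$ precedes some node of $V_t$. Then the state provides values for $m(a-1)$ and $m(b)$. Indeed, either $a=b\in V_t$, or we have $b+1\in V_t$ and $a-1\in V_t\cup\{0\}$. We call a state *admissible* if it satisfies the following conditions.

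- **(A1)** $c(v)\le\ell(v)+1$ for $v\in V_t$. If $1\in V_t$, then $\ell(1)=0$. If $v,v+1\in V_t$, then $\ell(v+1)=\max\{\ell(v),c(v)\}$.
- **(A2)** If $u,v\in V_t$ are equal or adjacent in $F$, and $c(u)=c(v)>0$, then $f_t(u,\{v\})=1$.
- **(A3)** If $w\in V_t$ is complete to a piece $I=[a,b]$ with $b<w$, then $c(w)\notin(m(a-1),m(b)]$. Moreover, $f_t(u,I)=0$ for all $u\in V_t$ with $c(u)=c(w)$.

States of adjacent $t,t'$ are *compatible* if they agree on $c$ and $\ell$ on $V_t\cap V_{t'}$ and satisfy the following, also with $t$ and $t'$ exchanged:
$$f_t(u,I)\le f_{t'}(u,I')\qquad\text{whenever } u\in V_t\cap V_{t'}\text{ and } I\subseteq I'.$$

**Claim 2.** *The maps $c$ that arise from compatible families of admissible states are exactly the sorted colorings.*

*Proof.* Given a sorted coloring, let $\ell(v):=m(v-1)$. Let $f_t(u,I):=1$ if and only if $I$ contains a node $v$, equal or $F$-adjacent to $u$, with $c(v)=c(u)>0$. These states are admissible and compatible.

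Conversely, consider a compatible family of admissible states. Every edge of $\Lambda$ lies in a bag, so (A1) shows that $c$ is sorted and that $\ell(v)=m(v-1)$. By Claim 1 and the first part of (A3), no node is adjacent to the opener of its color.

Suppose that $vw\in E$, $v<w$, and $c(v)=c(w)>0$. Let $u$ be the opener of this color. By the previous observation, $u\in\mathrm{pool}(vw)$. If $vw$ is an edge of $F$, then in a bag containing both nodes, (A2) gives $f_t(v,\{v\})=1$. This contradicts (A3). Hence, $uv$ and $uw$ are edges of $F$.

If $T_v$ meets $T_w$, then by the Helly property some bag contains $u$, $v$, and $w$. There $f_t(u,\{v\})=1$, which again contradicts (A3).

Otherwise, let $t_0,\dots,t_r$ be the shortest path from $T_v$ to $T_w$. It lies in $T_u$, since $T_u$ meets both subtrees. Let $I_i$ be the piece of $t_i$ containing $v$. Then $I_0=\{v\}\subseteq I_1$. For $1\le i<r$, property $(*)$ shows that $I_i$ is disjoint from $V_{t_{i+1}}$, so $I_i\subseteq I_{i+1}$. By (A2) and compatibility,
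$$1=f_{t_0}(u,I_0)\le\dots\le f_{t_r}(u,I_r).$$
By Claim 1, this contradicts (A3) at $t_r$. □

Each $t$ has at most $\sigma:=(n+1)^{2(\omega+1)}2^{(\omega+1)(2\omega+3)}$ states. Introduce variables for a probability distribution on the admissible states of each $t$, and on the compatible pairs for each edge of $T$. Require the marginals to agree. Since $T$ is a tree, every solution consists of the marginals of a distribution on compatible families, as one sees by sampling outward from a root. Let $x_{vj}$ be the probability that $c(v)=j$. By Claim 2, this system projects onto $\mathrm{OP}_k(G)$. It has $O(n\sigma^2)$ inequalities. □

### 3.2. Frames of Small Treewidth

**Proposition 5.** *Every labeled graph has a frame of treewidth $O(\tau^5(\beta+1)^2)$.*

*Proof.* Let $q:=\tau+2$, $\rho:=q^2\beta+q$, and $\theta:=3(\rho+1)$. Call an edge of $G$ *heavy* if its pool has at least $\theta$ nodes, and *light* otherwise. Let $F$ consist of $H(G)$, all heavy edges, and the edges $uv,uw$ for all light $vw$ and all $u\in\mathrm{pool}(vw)$. This is a frame.

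Let $(X,S,Y)$ be a separation of $H(G)$ with $|S|\le\tau+1$. The set $[n]\setminus S$ has at most $q$ maximal intervals, which we call *segments*. Each segment lies on one of the two *sides* $X$ and $Y$. By Lemma 1, every node of $X\cup Y$ is complete or anticomplete to each earlier segment on the other side.

A triple $(u,v,w)$ is *crossing* if $vw\in E$, $u\in\mathrm{pool}(vw)$, and $v,w$ lie on opposite sides.

**Claim 3.** *There are at most $\rho$ pairwise disjoint crossing triples.*

*Proof.* Suppose that there are $\rho+1$ such triples $(u_i,v_i,w_i)$, named so that $v_i<w_i$. Fewer than $q$ of them have $u_i\in S$. Thus, we can select $\beta+1$ triples whose nodes $v_i$ lie in one segment $I$ and whose nodes $u_i$ lie in one segment $J$.

Each selected $w_i$ comes after $I$ and is complete to $I$. Since $w_i$ is not adjacent to $u_i$, we have $J\ne I$, and hence $J<I$. If $J$ and $I$ lie on the same side, then every $w_i$ is anticomplete to $J$, and we take $A=\{v_i\}$ and $B=\{w_i\}$. Otherwise, every $v_i$ is anticomplete to $J$, and we take $A=\{w_i\}$ and $B=\{v_i\}$. In both cases, $U=\{u_i\}$ yields a pooled biclique of size $\beta+1$, a contradiction. □

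**Claim 4.** *Every matching of $F$ between $X$ and $Y$ has $O(q\rho^2)$ edges.*

*Proof.* The matching contains no edge of $H(G)$. It contains at most $\rho$ heavy edges. Otherwise, we could choose distinct pool nodes for $\rho+1$ of them, avoiding their $2(\rho+1)$ endpoints, contrary to Claim 3.

Each remaining edge has the form $u_iv_i$, where $u_i\in\mathrm{pool}(v_iw_i)$ for a light edge $v_iw_i$. Fix a segment $J$ and consider only the indices with $u_i\in J$. Each $v_i$ comes after $J$ and is anticomplete to it.

Suppose first that some $w_i$ lies on the same side as $v_i$. Then it also comes after $J$ and is anticomplete to it. Thus $J\subseteq\mathrm{pool}(v_iw_i)$, and there are fewer than $\theta$ indices.

Now suppose that this does not occur. If $w_i=w_{i'}$, then $u_{i'}\in\mathrm{pool}(v_iw_i)$. Hence, each node occurs as $w_i$ for fewer than $\theta$ indices. In particular, fewer than $q\theta$ indices have $w_i\in S$. The other indices give crossing triples, and each node lies in at most $\theta$ of these. A maximal disjoint subfamily covers at most $3\rho$ nodes and meets all of these triples. So there are at most $3\rho\theta$ of them.

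In total, the matching has at most $\rho+q(q\theta+3\rho\theta)=O(q\rho^2)$ edges. □

Given $W$, choose $(X,S,Y)$ balanced for $W$. Move the endpoints of a maximal matching of $F$ between $X$ and $Y$ into $S$. This yields a balanced separation of $F$ with $O(q\rho^2)$ separating nodes, and (T1) completes the proof. □

Propositions 4 and 5 give the upper bound in Theorem 2. For the algorithm, observe that the above graph $F$ is a frame for every threshold $\theta\in[n]$. Run the algorithm in (T1) on these $n$ frames with increasing width bounds until it first succeeds. Then optimize over compatible families of states by dynamic programming.

## 4. Lower Bounds

We embed stable set polytopes into $\mathrm{OP}(G)$. The number of colors opened so far will carry bits along $\Lambda$, and edges of $G$ will carry them between distant positions.

### 4.1. Links

**Definition 4.** A *link* is one of the following.

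- A *switch link* is a switch $(a,v)$. It has the *reading end* $a$ and the *writing end* $v$.
- A *pool link* is an edge $vw\in E$ together with a *pool node* $u\in\mathrm{pool}(vw)$. It has the two *writing ends* $v$ and $w$.

A *link system* is a set $M$ of links whose ends $p_1<\dots<p_{2|M|}$ lie in $[10,n-10]$ and have pairwise distance at least 10, and whose pool nodes are distinct and at most $p_1-10$. The *link graph* $L(M)$ is the multigraph on $M$ whose $i$th edge joins the links of $p_i$ and $p_{i+1}$.

**Proposition 6.** *If $M$ is a link system of $G$ and the simple graph $N$ is a minor of $L(M)$, then $\mathrm P(N)\preceq\mathrm{OP}(G)$.*

*Proof.* **Step 1: a system of binary constraints.** Fix a minor model of $N$. It consists of disjoint trees in $L(M)$, one for each node of $N$, and one connecting edge for each edge of $N$. Introduce a variable $y_e\in\{0,1\}$ for each $e\in M$. Require $y_e=y_{e'}$ along tree edges and $y_e+y_{e'}\le1$ along connecting edges. The solutions project onto the stable sets of $N$.

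Assign to each end $p_i$, belonging to the link $e$, a literal $z_i\in\{y_e,1-y_e\}$. Start with a positive literal, and change the sign between $i$ and $i+1$ exactly if the $i$th edge is a connecting edge. In terms of $z$, the system has the following form.

- Each pair $(z_i,z_{i+1})$ is related by $=$, $\le$, or $\ge$, or is unrestricted.
- For the two ends $p_i,p_{i'}$ of each link, one of $z_i=z_{i'}$ and $z_i\neq z_{i'}$ is prescribed.

It suffices to find a face of $\mathrm{OP}(G)$ whose vertices project linearly onto the solutions $z$.

**Step 2: probes and optional nodes.** We designate some nodes as *probes* and some as *optional*. Step 3 will ensure that all other nodes are uncolored and that every probe opens a color. For a probe $p$, let $\pi(p)$ be the number of probes up to and including $p$. Let $d(p)$ be the number of optional nodes before $p$ that open a color. Then $c(p)=\pi(p)+d(p)$. We give each probe a set $D(p)$ of allowed values of $d(p)$.

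Each pool node is a probe with $D=\{0\}$. The node $p_1-4$ is optional, and $\delta_1:=0$. Around each end $p_i$ we place a *station*, which depends on a number $\delta_i$.

*If $p_i=a$ is a reading end*, then $a$ and $a+1$ are probes with $D=\{\delta_i,\delta_i+1\}$. We let $z_i:=d(a)-\delta_i$ and $\delta_i':=\delta_i$.

*If $p_i$ is a writing end*, then the station consists of five consecutive nodes $r,\dots,r+4$ with $p_i\in\{r+1,r+3\}$. This choice is made in Step 3. The nodes $r+1$ and $r+3$ are optional. The nodes $r$, $r+2$, and $r+4$ are probes with the allowed sets
$$\{\delta_i,\delta_i+1\},\qquad\{\delta_i,\delta_i+2\},\qquad\{\delta_i+1,\delta_i+2\}.$$
Across an optional node, $d$ grows by 0 or 1. Hence, the only possible sequences of values are $(\delta_i,\delta_i,\delta_i+1)$ and $(\delta_i+1,\delta_i+2,\delta_i+2)$. We call these cases $z_i=0$ and $z_i=1$, respectively, and let $\delta_i':=\delta_i+1$. Note that $r+1$ opens a color if and only if $z_i=1$, and $r+3$ does so if and only if $z_i=0$.

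In both cases, the station lies in $[p_i-3,p_i+3]$. Its first probe has $d=\delta_i+z_i$, and its last probe has $d=\delta_i'+z_i$. To connect it to the next station, we make some of the nodes $p_i+4$, $p_i+5$ optional and define $\delta_{i+1}$ as follows.

| Relation | Optional nodes | $\delta_{i+1}$ |
|---|---|---|
| $z_i=z_{i+1}$ | 0 | $\delta_i'$ |
| $z_i\le z_{i+1}$ | 1 | $\delta_i'$ |
| $z_i\ge z_{i+1}$ | 1 | $\delta_i'+1$ |
| unrestricted | 2 | $\delta_i'+1$ |

The difference $(\delta_{i+1}+z_{i+1})-(\delta_i'+z_i)$ lies between 0 and the number of optional nodes exactly if the stated relation holds. For the last index $i=2|M|$, we make $p_i+4$ optional and make $p_i+5$ a probe with $D=\{\delta_i'+1\}$. This does not restrict $z_i$. Let $\kappa\le n$ be the only color allowed for this final probe.

**Step 3: the face.** Each link receives a *link color* $\gamma$ and a *link edge* of $G$.

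- For a pool link $vw$ with pool node $u$, let $\gamma:=\pi(u)$. The link edge is $vw$.
- For a switch link $(a,v)$ with $a=p_i$, let $\gamma:=\pi(a)+\delta_i+1$. Thus, $a$ has color $\gamma$ if $z_i=1$, and $a+1$ has color $\gamma$ if $z_i=0$. The link edge joins $v$ to its neighbor in $\{a,a+1\}$.

The link colors are distinct. Consider the following equations.

- **(F1)** $x_{vj}=0$ if $j>\kappa$, if $v$ is neither a probe nor optional, or if $v$ is a probe and $j-\pi(v)\notin D(v)$.
- **(F2)** $\sum_j x_{vj}=1$ if $v$ is a probe or a writing end.
- **(F3)** $x_{v\gamma}+x_{v'\gamma}=1$ for each link with link color $\gamma$ and link edge $vv'$.
- **(F4)** $\sum_v x_{vj}=1$ for each $j\le\kappa$, where the sum omits the writing ends of the link with link color $j$, if there is one.

Equations (F1)–(F3) make nonnegativity, packing, and edge inequalities tight. Hence, they define a face $\Phi_0$. At each vertex of $\Phi_0$, the final probe has color $\kappa$, so the colors $1,\dots,\kappa$ are all opened. A writing end never opens its own link color $\gamma$, because an earlier probe, namely $u$ or $a+1$, has color at least $\gamma$. Therefore, each sum in (F4) is at least 1 on $\Phi_0$, and (F4) defines a face $\Phi$ of $\Phi_0$.

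At a vertex of $\Phi$, every colored node opens its color, except for writing ends that have their link color. In particular, Step 2 applies. By (F2), a writing end $p_i$ has its link color if and only if it does not open a color. Thus, $x_{p_i\gamma}=1-z_i$ if $p_i=r+1$, and $x_{p_i\gamma}=z_i$ if $p_i=r+3$.

Consequently, for a link with ends $p_i<p_{i'}$, equation (F3) says either $z_i=z_{i'}$ or $z_i\ne z_{i'}$. The later end $p_{i'}$ is a writing end, and the two placements of its station give the two different relations. We choose the placement that gives the prescribed one. For a pool link, the station of the earlier end is placed arbitrarily beforehand.

Every vertex of $\Phi$ now yields a solution $z$. Moreover, $z_i=x_{p,\pi(p)+\delta_i+1}$ for the first probe $p$ of station $i$, so $z$ depends linearly on $x$.

Conversely, let $z$ be a solution. Let the probes and the appropriate optional nodes open colors one after another. Give each remaining writing end its link color, and leave all other nodes uncolored. This map is sorted and satisfies (F1)–(F4).

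It remains to check that it is a coloring. Only link colors can occur more than once. For a pool link, $\gamma$ is used by $u$ and by exactly one of $v,w$, which is not adjacent to $u$. For a switch link, (F3) shows that $v$ uses $\gamma$ only if $\gamma$ is opened by the node of $\{a,a+1\}$ that is not adjacent to $v$. Hence, we obtain a vertex of $\Phi$. □

Since only link colors are repeated, the proof needs no information about the other edges of $G$.

### 4.2. Pooled Bicliques

**Proposition 7.** *Let $N$ be a graph with $h$ edges and no isolated nodes. If $\beta(G)\ge20h+10$, then $\mathrm P(N)\preceq\mathrm{OP}(G)$.*

*Proof.* Take a largest pooled biclique $U,A,B$. From each of $A$ and $B$, select the nodes of rank $10,20,\dots,20h$. Every bijection between the two selections gives a link system $M$, in which the edge $ab$ has the pool node $u_a$.

We index the links by the $2h$ incidences $(y,e)$ of $N$, where $y$ is an endpoint of the edge $e$. Choose the bijection so that incidences with the same node $y$ are consecutive in $A$, and incidences with the same edge $e$ are consecutive in $B$. The first ordering provides a path in $L(M)$ for each node of $N$. The second provides a connecting edge for each edge of $N$. Thus, $N$ is a minor of $L(M)$, and Proposition 6 applies. □

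### 4.3. The Switch Graph

Switches may share ends or lie close together, so they need not form a link system. We thin them out at random. This preserves large treewidth because $\Lambda$ is always retained and has few small cuts.

**Proposition 8.** *If $H(G)$ has a $g\times g$ grid minor, then $G$ has a link system $M$ with $\mathrm{tw}(L(M))\ge\Omega(g/\log n)-O(1)$.*

*Proof.* Let $H_0$ be a minimal subgraph of $H(G)$ with this minor. It has maximum degree at most 4. The rows of the grid correspond to $g$ disjoint connected subgraphs of $H_0$, and so do the columns. Every row meets every column. Let $W$ contain one node from each row. Then for every $X\subseteq[n]$,
$$\text{at least }\min\{|W\cap X|,|W\setminus X|\}\text{ edges of }H_0\text{ leave }X.\tag{1}$$
Indeed, if every column contains such an edge, then there are at least $g$ of them. Otherwise, some column lies on one side of the cut, and every row whose node of $W$ is on the other side contains such an edge.

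Call a switch $(a,v)$ *usable* if $av$ is an edge of $H_0$, $a\ge10$, and $a+10\le v\le n-10$. Two usable switches *clash* if they have ends at distance less than 10. Each clashes with at most $\Delta:=152$ others. Mark each usable switch independently with probability $1/2$. Let $M$ consist of the marked switches that clash with no other marked switch. Then $M$ is a link system.

Every set $Z$ of usable switches contains at least $|Z|/(\Delta^2+1)$ switches that have pairwise distance at least 3 in the clash graph. These belong to $M$ independently, each with probability at least $2^{-\Delta-1}$. By the Chernoff bound, there is an absolute constant $\eta>0$ with
$$\Pr\big[\,|Z\cap M|\le\eta|Z|\,\big]\le e^{-\eta|Z|}.$$

Fix an integer $t\ge1$, and let $\lambda:=\eta^{-1}(t+1)(\ln n+1)$. At most $2n^t$ sets $X$ are left by at most $t$ edges of $\Lambda$. Since $2n^te^{-\eta\lambda}<1$, we can fix an outcome $M$ with the following property:

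$(**)$ If at most $t$ edges of $\Lambda$ and at most $t$ switches of $M$ leave $X$, then fewer than $\lambda$ usable switches leave $X$.

Let $H_M$ consist of $\Lambda$ and the edges of the switches in $M$. It has maximum degree at most 3. Suppose that $\mathrm{tw}(H_M)+1\le t/3$. By (T1), $H_M$ has a separation $(X,S,Y)$ that is balanced for $W$ and has $|S|\le t/3$. At most $t$ edges of $H_M$ leave $X$, and both $|W\cap X|$ and $|W\setminus X|$ are at least $(g-t)/3$. The edges of $H_0$ leaving $X$ consist of

- at most $t$ edges of $\Lambda$;
- fewer than $\lambda$ usable switches, by $(**)$;
- at most $76$ switches with an end outside $[10,n-10]$; and
- at most $36t$ switches with $v-a<10$, since each of these jumps over an edge of $\Lambda$ that leaves $X$.

By (1), we get $(g-t)/3\le37t+76+\lambda$. Thus $g\le C_0\,t\log n$ for an absolute constant $C_0$. Choose $t$ as the largest integer with $C_0\,t\log n<g$; if $t=0$, there is nothing to prove. Then $\mathrm{tw}(H_M)>t/3-1$.

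Finally, take a tree decomposition of $L(M)$ and replace each link by its two ends. This gives a tree decomposition of a graph from which $H_M$ arises by subdividing edges and attaching paths. Hence $\mathrm{tw}(H_M)\le2\,\mathrm{tw}(L(M))+2$ if $M\neq\varnothing$, and the result follows. □

### 4.4. Proof of the Lower Bound in Theorem 2

Since $\dim\mathrm{OP}(G)\ge n$, we have $\mathrm{xc}_{\mathrm{psd}}(\mathrm{OP}(G))\ge\sqrt n\geq\sqrt2$. By choosing $\varepsilon$ small, we may therefore assume that $\mu$ is large.

If $\beta\ge\mu/2$, apply Proposition 7 to a graph from (S1) with $r=\Omega(\mu)$. This gives the lower bound $2^{\Omega(\mu^\alpha)}$.

Otherwise $\tau\ge\mu/2$. By (T2), the graph $H(G)$ has a $g\times g$ grid minor with $g=\Omega(\mu^{1/10})$. If $\log_2 n\ge\sqrt g$, then the bound $\sqrt n$ suffices. If not, Proposition 8 gives a link system $M$ with $\mathrm{tw}(L(M))=\Omega(\sqrt g)$. By (T2), the link graph contains as a minor every planar graph with at most $r$ nodes, for some $r=\Omega(g^{1/20})$. Proposition 6 and (S1) give the lower bound $2^{r^\alpha}$. □

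## 5. Choosing the Labeling

For sparse graphs, the parameter takes a simpler form, and a good labeling is easy to find whenever one exists. We write $G+\Lambda$ for $G$ together with the edges of the labeling path. Part (3) below is a folklore argument.

**Theorem 9.** *Let $G$ be a labeled graph and $\omega:=\mathrm{tw}(G+\Lambda)$.*

1. *We have $\mathrm{xc}(\mathrm{OP}(G))\le n^{O(\omega^2)}$.*
2. *If $G$ has no $K_{s,s}$ subgraph, then $\omega\le4s(\tau(G)+2)$.*
3. *From a tree decomposition of $G$ of width $w$, one can compute in polynomial time a labeling for which $\mathrm{tw}(G+\Lambda)\le w+6$.*

*In particular, fix $s$ and a class of graphs without $K_{s,s}$ subgraphs. Its members can be labeled so that $\mathrm{xc}(\mathrm{OP}(G))$ is quasi-polynomial if and only if their treewidth is polylogarithmic.*

*Proof.* (1) Take a tree decomposition of $G+\Lambda$, and add $v-1$ to every bag that contains $v>1$. The result is a tree decomposition of $G\cup H(G)$ of width at most $2\omega+1$. This graph is a frame, so Proposition 4 applies.

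(2) Consider a separation of $H(G)$ as in the proof of Proposition 5. If $vw\in E$ joins the two sides and $v<w$, then $w$ is complete to the segment $I$ containing $v$. Either $|I|<s$, or there are fewer than $s$ such nodes $w$ for $I$. Hence, moving fewer than $s$ nodes per segment into $S$ yields a separation of $G+\Lambda$. Now apply (T1).

(3) Make the decomposition tree rooted and binary. Assign each node of $G$ to its topmost bag, and label the nodes according to a preorder of the tree. The nodes assigned to the descendants of any bag, including that bag, form an interval. For each $i<n$, add $i$ to all bags on the tree path between the topmost bags of $i$ and $i+1$. Each tree edge lies on at most two of these paths, so each bag grows by at most 6.

The last statement follows from (1)–(3) and Theorem 2. □

In contrast, hardly any graph is safe under all labelings. Let $\nu(G)$ be the least number of nodes whose deletion leaves a graph that is complete or has no edges.

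**Theorem 10.** *Let $\nu=\nu(G)$. Every labeling satisfies $\mathrm{xc}(\mathrm{OP}(G))\le n^{O((\nu+1)^{14})}$. If $\nu$ is large, then some labeling satisfies $\mathrm{xc}(\mathrm{OP}(G))\ge2^{\Omega(\nu/\log\nu)}$.*

*Proof.* Call three nodes *mixed* if they span one or two edges. A graph is complete or has no edges if and only if it has no mixed triple. Let $Z$ be an optimal deletion set, so that $Z$ meets every mixed triple.

For a switch $(a,v)$, the triple $\{a,a+1,v\}$ is mixed. Deleting $Z$ and the immediate predecessors of its nodes from $H(G)$ therefore leaves a subgraph of $\Lambda$, and $\tau\le2\nu+1$. A pooled biclique of size $\beta$ contains $\beta$ disjoint mixed triples, so $\beta\le\nu$. Theorem 2 gives the upper bound.

A maximal family of disjoint mixed triples has at least $\nu/3$ members. Each triple has a node that is adjacent to exactly one of the other two. Let $N$ be a graph from (S2) with $h\le(\nu-20)/40$ edges, and select $2h$ of the triples. Label their distinguished nodes by $20h+10,20h+20,\dots,40h$, and their remaining pairs by $(10i,10i+1)$ for $i\in[2h]$. This gives a system of $2h$ switch links, and we can choose the two orders freely. Choosing them as in the proof of Proposition 7 makes $N$ a minor of the link graph. Proposition 6 completes the proof. □

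We close with three examples. For forests and for disjoint unions of cliques, $\mathrm P_k(G)$ is completely described by its clique, packing, and nonnegativity inequalities [11, Theorem 5]. It thus has a description of size $O(nk)$.

**Example 11 (the labeling is decisive).** By Theorem 9, every forest has a labeling for which $\mathrm{OP}(G)$ has polynomial extension complexity. A perfect matching on $n_0\geq4$ nodes has $\nu=n_0/2$. By Theorem 10, it also has a labeling with extension complexity $2^{\Omega(n_0/\log n_0)}$.

Sorting by degree does not prevent this. Join a new root to one end of each matching edge. Then attach leaves so that the node with label $i$ in the bad labeling gets degree $n_0+2-i$. We obtain a tree on $n=O(n_0^2)$ nodes. Every labeling by nonincreasing degree induces the bad labeling on the matching, and hence has $\mathrm{xc}(\mathrm{OP}(G))\ge2^{\Omega(\sqrt n/\log n)}$.

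**Example 12 (no labeling helps).** Let $G$ consist of two disjoint cliques of size $r$, with an arbitrary labeling, and let $s:=\lfloor r/3\rfloor$. Take the shortest initial interval that contains $s$ nodes of one clique, and let $U$ be these nodes. At least $2s$ nodes of the other clique come later, and they provide sets $A<B$ of a pooled biclique. Thus $\beta\ge s$. By Proposition 7 and (S2), every labeling has $\mathrm{xc}(\mathrm{OP}(G))\ge2^{\Omega(n/\log n)}$. Here $\mathrm P_k(G)$ is just a product of two bipartite matching polytopes.

**Example 13 (the orbitope helps).** Let $G=K_{r,r}$, with one side labeled before the other. All switches have the form $(r,v)$, and all pools are empty. Thus $\mu\le2$, and $\mathrm{OP}(G)$ has polynomial extension complexity.

In contrast, $\mathrm{xc}(\mathrm P_r(G))\ge2^{\Omega(n/\log n)}$. To see this, let $N$ be a graph from (S2) with at most $r$ nodes and at most $r$ edges, and use its nodes as colors. For each edge $yy'$ of $N$, require one left node to have color $y$ or $y'$. For each node $y$ of $N$, allow one right node to be uncolored or to have color $y$. Leave all other nodes uncolored. This defines a face of $\mathrm P_r(G)$, and on it the sets of colors used on the right are exactly the stable sets of $N$.

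## 6. Conclusion

The polyhedral cost of combining an orbitope with coloring constraints is governed by two parameters of the labeled graph: the treewidth of its switch graph and the size of its largest pooled biclique. In the worst case over $k$, they determine the linear and semidefinite extension complexity up to a polynomial in the exponent. This makes the dependence on structure and labeling observed in [11] quantitative. For sparse graphs, it suggests labeling the nodes along a tree decomposition rather than by degree.

Several questions remain open. The exponents in Theorem 2 are far apart, and we have not characterized polynomial size as opposed to quasi-polynomial size. For dense graphs, we do not know how to find a labeling with nearly minimal $\mu$ efficiently. Finally, it would be interesting to know whether the effects in Section 5 are visible in branch-and-cut computations.
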